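# Tight Sample Complexity for Discounted Mean-Field Games with Common Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples are needed to play an approximate Nash equilibrium of a discounted monotone mean-field game whose common noise is available through a simulator. For effective horizon $H$, entropy regularization $\lambda\ge0$ and target exploitability $\varepsilon$, the answer is

$$\exp\Big(\Theta\Big(H\cdot\log\frac1\varepsilon\cdot\log\frac1{\max\{\lambda,\varepsilon\}}\Big)\Big),$$

provided $\lambda$ and $\varepsilon$ are below a fixed inverse polynomial in $H$. Without regularization, no algorithm is polynomial in $1/\varepsilon$ and the number of individual states, even with discount factor $1/2$, two actions and affine congestion costs. This separates such games from Markov decision processes, where a polynomial rate is known. A small fixed $\lambda>0$ restores a polynomial rate, of degree $\Theta(H\log(1/\lambda))$. The upper bound is attained by a multilevel form of fictitious play. For the lower bound, we hide a secret in the common noise and build a congestion game whose equilibrium costs reveal it.

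## 1 Introduction

Mean-field games (MFGs) make reinforcement learning with many agents manageable by replacing the other agents with their distribution (Huang et al., 2006; Lasry and Lions, 2007; Laurière et al., 2022). The best understood class consists of monotone games, in which agents dislike crowds. When all randomness is individual, the population evolves deterministically, and equilibria of these games can be approximated by simple iterative methods.

Many applications also have shocks that hit every agent at once, such as weather or aggregate productivity (Krusell and Smith, 1998). With this *common noise*, an agent must forecast a random population, whose motion depends on everyone else's forecasts. The value function then takes the population distribution as an argument and solves the *master equation* (Cardaliaguet et al., 2019). A grid for this equation is exponentially large in the number of states. Moll (2025) argues that this curse of dimensionality is a reason to give up rational expectations in heterogeneous-agent macroeconomics.

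A large state space does not by itself make a problem hard, however. Given a simulator of a discounted Markov decision process (MDP), sparse sampling finds an $\varepsilon$-optimal action with $\varepsilon^{-O(\log(1/\varepsilon))}$ queries, for any number of states (Kearns et al., 2002). Multilevel Monte Carlo reduces this to a polynomial in $1/\varepsilon$ (Beck et al., 2023). Both statements treat the discount factor and the number of actions as fixed. We therefore ask:

> *Can a discounted monotone MFG with common noise be solved with polynomially many samples, as an MDP can? If not, how many are needed?*

We show that the answer to the first question is no, and we answer the second up to a constant factor in the exponent. An algorithm has to look about $H\log(1/\varepsilon)$ periods ahead. In an MDP, each further period multiplies the cost by a constant. In a game, it multiplies the cost by a power of $1/\max\{\lambda,\varepsilon\}$. The reason is that congestion lets a population compare many possible futures with each other in a constant number of periods. Today's equilibrium can thus depend on a pattern that no small sample of those futures displays.

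**Our Contributions.** The main result is a lower bound for all algorithms, covering both regularized and unregularized games (Theorem 2). It holds for explicit congestion games with two actions. Without regularization it holds even for affine costs (Theorem 3). We also give a matching algorithm for all monotone Lipschitz games (Theorem 1). Its number of queries does not depend on the size of the individual or the common state space.

**Related Works.** Without common noise, monotone games can be solved by mirror descent (Pérolat et al., 2022), and on a finite horizon in polynomial time (Aydın et al., 2026). Without monotonicity, computing an equilibrium is PPAD-hard (Yardim et al., 2024), although sample complexity bounds exist for restricted model classes (Huang et al., 2024). With common noise, Perrin et al. (2020) prove an $O(1/t)$ rate for continuous-time fictitious play, using exact best responses that condition on the noise history. Perrin et al. (2022), Wu et al. (2025) and Lambrecht and Laurière (2026) represent population-dependent policies by neural networks. Our lower bound applies to any such learner that knows the noise only through samples.

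The closest results on planning are those for MDPs cited above. The lower bound of Kearns et al. (2002) is polynomial in $1/\varepsilon$ for a fixed discount factor. Grill et al. (2019) obtain $\widetilde O(\varepsilon^{-4})$ queries for entropy-regularized MDPs, with a degree that depends on neither $\lambda$ nor $H$. We show that no such bound exists for MFGs. In multistage stochastic programming, the methods analyzed by Shapiro and Nemirovski (2005) and Lan and Zhou (2017) have a cost exponential in the number of stages, and Şen et al. (2026) study related nested problems.

Our proofs use several known tools. The algorithm combines multilevel Monte Carlo (Heinrich, 2001; Giles, 2008), applied recursively as in Beck et al. (2023), with the entropy-regularized mirror step. Recursions in KL divergence for this step appear in Xie et al. (2020) for MFGs with inexact evaluation, and in Sokota et al. (2023) for monotone problems. Lemma 1 is a quantitative form of the Lasry–Lions energy argument. The lower bound uses the secret sharing of Shamir (1979), together with a lazy simulation in the style of composition theorems for query complexity (Gavinsky et al., 2019).

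**Notations.** We write $\Delta(\mathcal X)$ for the distributions on $\mathcal X$ and $\mathbb H$ for Shannon entropy. A *decision rule* is a map $\pi:\mathcal S\to\Delta(\mathcal A)$. For $\mu\in\Delta(\mathcal S)$, let $(\mu\otimes\pi)(s,a)=\mu(s)\pi(a|s)$ and

$$\mathrm{KL}_\mu(\pi\Vert\pi')=\sum_s\mu(s)\,\mathrm{KL}\big(\pi(\cdot|s)\Vert\pi'(\cdot|s)\big),\qquad \|\pi-\pi'\|_\mu^2=\sum_s\mu(s)\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1^2 .$$

By the Jensen and Pinsker inequalities, $\|\mu\otimes\pi-\mu\otimes\pi'\|_1^2\le\|\pi-\pi'\|_\mu^2\le2\,\mathrm{KL}_\mu(\pi\Vert\pi')$. We set $\mathrm{clip}(x,b)=\min\{\max\{x,0\},b\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

## 2 Background and Preliminaries

We first describe the game and the query model, and then the master equation.

### 2.1 Mean-Field Games with Common Noise

Each agent has a finite state space $\mathcal S$ and a finite action space $\mathcal A$ with $|\mathcal A|\ge2$. The common noise $(z_t)$ is a Markov chain with kernel $K$ on a measurable space $\mathcal Z$. When it moves from $z$ to $z'$, an agent who took action $a$ in state $s$ moves according to $P_{zz'}(\cdot|s,a)$. We treat $P_{zz'}$ as a stochastic matrix with rows indexed by $\mathcal S\times\mathcal A$. As is usual for monotone games, the transitions do not depend on the population.

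When the population has state-action distribution $\nu$, the rewards are $r(z,\nu)\in[-1,1]^{\mathcal S\times\mathcal A}$. All these maps are measurable. The discount factor is $\gamma\in[1/2,1)$, and $H=1/(1-\gamma)\ge2$. An initial pair $(z_0,\mu_0)$ is given.

Let $\mathcal F_t$ be the public information in period $t$. It includes $z_0,\dots,z_t$, and given $\mathcal F_t$ the state $z_{t+1}$ has law $K(\cdot|z_t)$. A *policy* $\pi=(\pi_t)$ is an adapted sequence of decision rules. It generates the flow

$$\nu_t=\mu_t\otimes\pi_t,\qquad\mu_{t+1}=\nu_tP_{z_tz_{t+1}}.$$

Fix $\lambda\in[0,1]$. An agent who follows $\pi'$, with flow $(\mu'_t,\nu'_t)$ started at $\mu_0$, while the population follows $\pi$ receives

$$J(\pi',\pi)=\mathbb E\sum_{t\ge0}\gamma^t\Big[\langle\nu'_t,r(z_t,\nu_t)\rangle+\lambda\sum_s\mu'_t(s)\,\mathbb H\big(\pi'_t(\cdot|s)\big)\Big].$$

The *exploitability* of $\pi$ is $\mathrm{Expl}(\pi)=\sup_{\pi'}J(\pi',\pi)-J(\pi,\pi)$. A Nash equilibrium is a policy with exploitability zero.

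### 2.2 Planning with a Simulator

A *query* submits any $z\in\mathcal Z$ and returns an independent draw from $K(\cdot|z)$.

**Definition 1.** An *$N$-query planner* is a randomized algorithm that knows the whole game except $K$. In each period $t$, it observes $z_t$, makes at most $N$ queries, and announces a decision rule $\pi_t$. Its coins and the answers it has received are included in $\mathcal F_t$. It is *$\varepsilon$-accurate* for a game if the resulting policy has exploitability at most $\varepsilon$.

An algorithm that trains a policy on $N$ samples before play begins is a special case.

### 2.3 Entropy Regularization and the Master Equation

For $\lambda>0$ and $Q\in\mathbb R^{\mathcal S\times\mathcal A}$, define

$$\mathrm{sm}(Q)(a|s)\propto e^{Q(s,a)/\lambda},\qquad \mathrm{lse}(Q)(s)=\lambda\log\sum_ae^{Q(s,a)/\lambda}.$$

Set $U_0=0$. With $h\ge1$ periods to go, the master equation reads

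$$G_h(z,\nu)=r(z,\nu)+\gamma\,\mathbb E_{z'\sim K(\cdot|z)}\big[P_{zz'}U_{h-1}(z',\nu P_{zz'})\big],\tag{1}$$

$$Q_h(z,\mu)=G_h\big(z,\mu\otimes\mathrm{sm}(Q_h(z,\mu))\big),\qquad U_h=\mathrm{lse}(Q_h).\tag{2}$$

Here $G_h(z,\nu)$ is the Q-function of an agent when the population plays $\nu$ today and is in equilibrium afterwards. Equation (2) asks that today's play also be an equilibrium. The infinite-horizon master equation is the same system with both $h$ and $h-1$ replaced by $\infty$.

## 3 Multilevel Fictitious Play Algorithm

Algorithm 1 evaluates $Q_h$ only at the pair $(z,\mu)$ that has actually occurred. It consists of two procedures that call each other. Every call uses fresh randomness.

---

**Algorithm 1: Multilevel Fictitious Play**

*Parameters:* step size $\beta$, phase length $R$, offset $j_0$, depth $h$, accuracy level $j$.

$\mathrm{Solve}(h,j,z,\mu)$:

1. Set $Y=0\in\mathbb R^{\mathcal S\times\mathcal A}$.
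2. For each phase $i=1,\dots,j+j_0$, repeat $R$ times:
$$Y\leftarrow(1-\beta)Y+\beta\cdot\mathrm{Estimate}\big(h,i,z,\mu\otimes\mathrm{sm}(Y)\big).$$
3. Return $\mathrm{Estimate}\big(h,j+j_0,z,\mu\otimes\mathrm{sm}(Y)\big)$.

$\mathrm{Estimate}(h,i,z,\nu)$:

4. If $h=1$, return $r(z,\nu)$.
5. For $l=1,\dots,i$, let $X_l$ be the average of $6\cdot8^{i-l}$ independent copies of $P_{zz'}(\widehat U_l-\widehat U_{l-1})$. Each copy draws one $z'\sim K(\cdot|z)$. Its two values are given by $\widehat U_0=0$ and $\widehat U_n=\mathrm{lse}\big(\mathrm{Solve}(h-1,n,z',\nu P_{zz'})\big)$ for $n\ge1$.
6. Return $r(z,\nu)+\gamma\sum_{l=1}^iX_l$.

*Output in period $t$:* $\pi_t=\mathrm{sm}\big(\mathrm{Solve}(h,j,z_t,\mu_t)\big)$.

---

**Policy Improvement.** In line 2, agents play a smoothed best response to a weighted average of past Q-functions. Monotonicity makes this iteration contract, so each phase halves the bound on the error. Only the last phases need accurate evaluations.

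**Policy Evaluation.** Line 5 writes the expectation in (1) as a telescoping sum over accuracy levels. The expensive terms have small variance and are sampled rarely. As a result, one more period of lookahead multiplies the cost by a factor that does not depend on the accuracy.

## 4 Main Results

We impose two standard conditions on the rewards. The first is the monotonicity condition of Lasry and Lions (2007).

**Assumption 1.** For all $z,\nu,\nu'$, we have $\langle\nu-\nu',r(z,\nu)-r(z,\nu')\rangle\le0$.

The second bounds the strength of the interaction.

**Assumption 2.** There is $L\ge1$ such that $\|r(z,\nu)-r(z,\nu')\|_\infty\le L\|\nu-\nu'\|_1$ for all $z,\nu,\nu'$.

The basic example is a *congestion game*. Each state lies at no more than one location $e$, and the load $\ell_e$ is the mass of agents at $e$. An agent at $e$ receives $-c_e(z,\ell_e)$, where $c_e(z,\cdot):[0,1]\to[-1,1]$ is nondecreasing and 1-Lipschitz. Agents at no location receive zero. Such a game satisfies Assumption 2 with $L=1$. It satisfies Assumption 1 because

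$$\langle\nu-\nu',r(z,\nu)-r(z,\nu')\rangle\le-\sum_e\big(c_e(z,\ell_e)-c_e(z,\ell'_e)\big)^2.\tag{3}$$

With regularization, both assumptions pass from $r$ to $G_h$, uniformly in $h$. Let

$$V=H(1+\log|\mathcal A|),\qquad M=6L^2H^3/\lambda .$$

The following lemma is proved in Appendix B.1.

**Lemma 1.** Let $\lambda\in(0,1]$ and let Assumptions 1 and 2 hold. Then (1)–(2) have a unique solution for each finite $h$, with all entries bounded by $V$ in absolute value. Each $G_h(z,\cdot)$ is monotone and $M$-Lipschitz in the sense of these assumptions. Moreover, $(G_h,Q_h,U_h)$ converges uniformly to a solution $(G_\infty,Q_\infty,U_\infty)$ of the infinite-horizon equation, and $\|Q_h-Q_\infty\|_\infty\le MV\gamma^{h/2}$.

Write $\bar\lambda=\max\{\lambda,\varepsilon\}$. Our upper bound is proved in Appendix B, which also gives the parameters.

**Theorem 1.** Let $\lambda\in[0,1]$ and $\varepsilon\in(0,1/2]$. Run Algorithm 1 with regularization $\max\{\lambda,\varepsilon/(2H\log|\mathcal A|)\}$ and suitable parameters. It is then an $N$-query planner that is $\varepsilon$-accurate for every game satisfying Assumptions 1 and 2, where

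$$\log N\lesssim H\cdot\log\frac{LH|\mathcal A|}{\varepsilon}\cdot\log\frac{LH|\mathcal A|}{\bar\lambda}.$$

Each period takes $O(N|\mathcal S|^2|\mathcal A|)$ elementary operations and evaluations of $r$ and $P$.

The main theorem, proved in Appendix C, shows that all three factors are necessary.

**Theorem 2.** Let $\gamma\in[1/2,1)$, $\lambda\ge0$ and $\varepsilon>0$ satisfy $\bar\lambda\le(16H)^{-40}$. Suppose that an $N$-query planner is $\varepsilon$-accurate for all congestion games with $|\mathcal A|=2$ and $|\mathcal S|\le1/\bar\lambda$. Then

$$\log N\gtrsim H\cdot\log\frac1\varepsilon\cdot\log\frac1{\bar\lambda}.$$

The proof counts only the queries made before the first decision. It remains valid if a query returns the entire distribution $K(\cdot|z)$. Since $2H\le1/\bar\lambda\le1/\varepsilon$ in this regime, the two theorems match.

**Corollary 1.** Let $N^*$ be the least $N$ for which some $N$-query planner is $\varepsilon$-accurate for all two-action games satisfying Assumptions 1 and 2 with $L=1$. If $\bar\lambda\le(16H)^{-40}$, then

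$$\log N^*\asymp H\cdot\log\frac1\varepsilon\cdot\log\frac1{\max\{\lambda,\varepsilon\}}.$$

For $\lambda=0$, this gives $N^*=\varepsilon^{-\Theta(H\log(1/\varepsilon))}$. The quasi-polynomial rate of sparse sampling, which can be improved for MDPs, is thus optimal for MFGs. For a small fixed $\lambda>0$ and $\varepsilon\le\lambda$, it gives $N^*=\varepsilon^{-\Theta(H\log(1/\lambda))}$.

### 4.1 Hardness under Affine Congestion Costs

The costs used for Theorem 2 are piecewise linear. In unregularized games the kinks can be removed, as we prove in Appendix D.

**Theorem 3.** For $\lambda=0$, Theorem 2 remains true for congestion games in which every $c_e(z,\cdot)$ is affine.

Without common noise, such a game reduces to a convex quadratic program once the horizon is truncated. Without congestion, it is a two-action MDP. Either problem can be solved at a cost polynomial in $|\mathcal S|$ and $1/\varepsilon$ for fixed $\gamma$, so the hardness comes from having both features together.

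## 5 Conclusion

We have characterized the sample complexity of discounted monotone MFGs with common noise, up to a constant factor in the exponent, when $\lambda$ and $\varepsilon$ are small. It is quasi-polynomial without entropy regularization and polynomial with it, and the degree grows logarithmically as the regularization is removed.

Some questions remain. We have not optimized the constants, including the exponent $40$. For fixed $\lambda>0$ our lower bound uses costs with kinks, and smoother costs may allow a smaller degree. The hard games also have a large common state space, so they do not settle the running time needed when $K$ is given as a small explicit table.

# Appendices

## A Technical Lemmas

Throughout this appendix, $\lambda\in(0,1]$.

**Lemma 2.** Fix a state and omit it from the notation. For $Q,Q'\in\mathbb R^{\mathcal A}$ and $\pi\in\Delta(\mathcal A)$,

$$\mathrm{lse}(Q)=\langle\pi,Q\rangle+\lambda\mathbb H(\pi)+\lambda\,\mathrm{KL}(\pi\Vert\mathrm{sm}(Q)).\tag{4}$$

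Moreover, with $e=\|Q-Q'\|_\infty$,

$$|\mathrm{lse}(Q)-\mathrm{lse}(Q')|\le e,\qquad\|\mathrm{sm}(Q)-\mathrm{sm}(Q')\|_1\le e/\lambda,\qquad\lambda\,\mathrm{KL}(\mathrm{sm}(Q)\Vert\mathrm{sm}(Q'))\le2e.$$

*Proof.* Identity (4) follows from $\lambda\log\mathrm{sm}(Q)=Q-\mathrm{lse}(Q)$. The first bound holds because $\mathrm{lse}$ is monotone and commutes with adding constants. Let $d=\|\mathrm{sm}(Q)-\mathrm{sm}(Q')\|_1\le2$. The two KL divergences between these distributions sum to $\langle\mathrm{sm}(Q)-\mathrm{sm}(Q'),Q-Q'\rangle/\lambda\le de/\lambda$. By Pinsker's inequality, this sum is at least $d^2$. The other two bounds follow. ∎

**Lemma 3.** Let $G:\Delta(\mathcal S\times\mathcal A)\to\mathbb R^{\mathcal S\times\mathcal A}$ be monotone and $M$-Lipschitz, and let $\beta=\lambda^2/(4M^2)$. Suppose that $Q^*=G(\mu\otimes\pi^*)$ and $\pi^*=\mathrm{sm}(Q^*)$. For any $Y,e\in\mathbb R^{\mathcal S\times\mathcal A}$, set

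$$\pi=\mathrm{sm}(Y),\qquad\widehat G=G(\mu\otimes\pi)+e,\qquad\pi^+=\mathrm{sm}\big((1-\beta)Y+\beta\widehat G\big).$$

Then, with $\bar e^2=\sum_s\mu(s)\max_ae(s,a)^2$,

$$\mathrm{KL}_\mu(\pi^*\Vert\pi^+)\le(1-\beta)\,\mathrm{KL}_\mu(\pi^*\Vert\pi)+\beta\bar e^2/\lambda^2.$$

*Proof.* Up to a function of the state,

$$\log\pi^+-\log\pi^*=(1-\beta)(\log\pi-\log\pi^*)+\tfrac\beta\lambda(\widehat G-Q^*).$$

Take the inner product with $\nu^+-\nu^*$, where $\nu^+=\mu\otimes\pi^+$ and $\nu^*=\mu\otimes\pi^*$. Rearranging gives

$$\mathrm{KL}_\mu(\pi^*\Vert\pi^+)=(1-\beta)\big[\mathrm{KL}_\mu(\pi^*\Vert\pi)-\mathrm{KL}_\mu(\pi^+\Vert\pi)\big]-\beta\,\mathrm{KL}_\mu(\pi^+\Vert\pi^*)+\tfrac\beta\lambda\langle\nu^+-\nu^*,\widehat G-Q^*\rangle.$$

Let $x=\|\pi^+-\pi\|_\mu$ and $y=\|\pi^+-\pi^*\|_\mu$. By monotonicity, $\langle\nu^+-\nu^*,G(\nu^+)-Q^*\rangle\le0$. The last term above is therefore at most

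$$\frac\beta\lambda(Mx+\bar e)y\le\frac{\beta y^2}2+\frac{\beta M^2x^2}{\lambda^2}+\frac{\beta\bar e^2}{\lambda^2}=\frac{\beta y^2}2+\frac{x^2}4+\frac{\beta\bar e^2}{\lambda^2}.$$

Since $\beta\le1/2$, Pinsker's inequality shows that the two negative KL terms absorb $\beta y^2/2+x^2/4$. ∎

## B Proof of Theorem 1

First let $\lambda>0$, and run the algorithm with regularization $\lambda$ and

$$\beta=\frac{\lambda^2}{4M^2},\qquad R=\lceil3/\beta\rceil,\qquad j_0=\Big\lceil\log_2\frac{6M\sqrt{|\mathcal A|}}{\lambda}\Big\rceil.$$

Write $\delta_j=V2^{-j}$.

**Step 1: Accuracy.** We show by induction on $h$ that, for all inputs, the output $\widehat G$ of $\mathrm{Estimate}(h,i,z,\nu)$ and the output $\widehat Q$ of $\mathrm{Solve}(h,j,z,\mu)$ satisfy

$$\max_{s,a}\mathbb E\big|\widehat G-G_h(z,\nu)\big|^2(s,a)\le4\delta_i^2,\qquad\max_s\mathbb E\max_a\big|\widehat Q-Q_h(z,\mu)\big|^2(s,a)\le\delta_j^2.\tag{5}$$

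The first bound is trivial for $h=1$. For $h>1$, condition on $z'$. Each entry of $\widehat U_l-U_{h-1}(z',\nu P_{zz'})$ has root mean square at most $\delta_l$. For $l\ge1$ this follows from the induction hypothesis and Lemma 2, and for $l=0$ from $|U_{h-1}|\le V$. By Minkowski's inequality, the same holds after multiplication by $P_{zz'}$.

The expectations of the $X_l$ telescope, so each entry of $\widehat G$ has bias at most $\delta_i$. By independence, its variance is at most

$$\sum_{l=1}^i\frac{(\delta_l+\delta_{l-1})^2}{6\cdot8^{i-l}}=\frac32\delta_i^2\sum_{l=1}^i2^{l-i}\le3\delta_i^2.$$

This proves the first bound.

For the second, let $\pi^*=\mathrm{sm}(Q_h(z,\mu))$, and let $D_i$ be the expectation of $\mathrm{KL}_\mu(\pi^*\Vert\mathrm{sm}(Y))$ after phase $i$. By Lemmas 1 and 3, the first bound, and $(1-\beta)^R\le1/8$,

$$D_i\le D_{i-1}/8+4|\mathcal A|\delta_i^2/\lambda^2.$$

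Since $D_0\le\log|\mathcal A|$, we obtain $D_i\le8|\mathcal A|\delta_i^2/\lambda^2$ for all $i$. Take $i=j+j_0$. By the Lipschitz property of $G_h$, the square root of the second quantity in (5) is at most

$$2\sqrt{|\mathcal A|}\,\delta_i+M\sqrt{2D_i}\le6M\sqrt{|\mathcal A|}\,\delta_i/\lambda\le\delta_j.$$

**Step 2: Cost.** Count each query and each call to Estimate as one unit. A unit accounts for $O(|\mathcal S|^2|\mathcal A|)$ operations. We claim that $\mathrm{Solve}(h,j,\cdot,\cdot)$ costs at most $B^h16^j$ units, where

$$B=40(R+1)16^{j_0}\lesssim|\mathcal A|^2(M/\lambda)^6.$$

Indeed, by induction on $h$, a call to $\mathrm{Estimate}(h,i,\cdot,\cdot)$ costs at most

$$1+\sum_{l=1}^i6\cdot8^{i-l}\big(1+2B^{h-1}16^l\big)\le37B^{h-1}16^i.$$

Solve makes at most $R+1$ such calls for each $i\le j+j_0$. Summing over $i$ proves the claim.

**Step 3: Exploitability.** Choose

$$\delta=\frac{\varepsilon\lambda}{8HM},\qquad j=\Big\lceil\log_2\frac{2V}\delta\Big\rceil,\qquad h=\Big\lceil2H\log\frac{2MV}\delta\Big\rceil.$$

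Let $\pi$ be the planner's policy, with flow $(\mu_t,\nu_t)$. Put $Q^t=Q_\infty(z_t,\mu_t)$, $V_t=\mathrm{lse}(Q^t)$ and $\pi_t^*=\mathrm{sm}(Q^t)$. Let $e_t(s)=\max_a|\widehat Q^t-Q^t|(s,a)$, where $\widehat Q^t$ is the output of Solve in period $t$. The distribution $\mu_t$ is determined before this call. Hence (5) and Lemma 1 give $\mathbb E\langle\mu_t,e_t\rangle\le\delta$.

Let $\xi_t=G_\infty(z_t,\nu_t)-Q^t$. Since $Q^t=G_\infty(z_t,\mu_t\otimes\pi_t^*)$ and $G_\infty$ is $M$-Lipschitz, Lemma 2 yields

$$\mathbb E\|\xi_t\|_\infty\le M\delta/\lambda,\qquad\lambda\,\mathbb E\,\mathrm{KL}_{\mu_t}(\pi_t\Vert\pi_t^*)\le2\delta.$$

By (1), $r(z_t,\nu_t)=Q^t+\xi_t-\gamma\,\mathbb E[P_{z_tz_{t+1}}V_{t+1}\mid\mathcal F_t]$. Substitute this into $J$, apply (4), and telescope. For every policy $\pi'$,

$$J(\pi',\pi)=\langle\mu_0,V_0\rangle+\sum_{t\ge0}\gamma^t\,\mathbb E\big[\langle\nu'_t,\xi_t\rangle-\lambda\,\mathrm{KL}_{\mu'_t}(\pi'_t\Vert\pi_t^*)\big].$$

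Therefore $\mathrm{Expl}(\pi)\le H(2M\delta/\lambda+2\delta)\le\varepsilon/2$.

**Step 4: Choice of Regularization.** For any $\lambda\in[0,1]$, apply Steps 1–3 with $\lambda'=\max\{\lambda,\varepsilon/(2H\log|\mathcal A|)\}$. The discounted entropy of any policy lies in $[0,H\log|\mathcal A|]$. Replacing $\lambda'$ by $\lambda$ thus raises the exploitability by at most $\varepsilon/2$.

Let $\kappa=LH|\mathcal A|/\bar\lambda$. The quantities $1/\lambda'$, $M$, $V$ and $B$ are all at most $\kappa^{O(1)}$. Hence

$$\log N\le h\log B+j\log16\lesssim H\log(\kappa/\varepsilon)\log\kappa.$$

Since $\kappa/\varepsilon\le(LH|\mathcal A|/\varepsilon)^2$, the theorem follows. ∎

### B.1 Proof of Lemma 1

The bound $V$ follows by induction from $1+\gamma V+\log|\mathcal A|=V$. We also show by induction that $U_h(z,\cdot)$ is well defined, monotone and $(2M/3)$-Lipschitz. Suppose this holds for $U_0,\dots,U_{h-1}$. By (1), $G_h(z,\cdot)$ is then monotone and Lipschitz with constant $L+2M/3\le M$. Brouwer's theorem gives a solution $Q^0$ of (2) at each $(z,\mu)$.

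Any such solution generates a trajectory along the common noise started at $z$. Set $\mu_0=\mu$, $\pi_t=\mathrm{sm}(Q^t)$ and $V_t=\mathrm{lse}(Q^t)$, with $Q^t=Q_{h-t}(z_t,\mu_t)$ for $1\le t<h$ and $V_h=0$. Writing $\mathbb E_t$ for the expectation given $z_0,\dots,z_t$, we have

$$Q^t=r(z_t,\nu_t)+\gamma\,\mathbb E_t[P_{z_tz_{t+1}}V_{t+1}],\qquad0\le t<h.\tag{6}$$

Consider two trajectories that satisfy (6) along the same noise, start from $\mu$ and $\mu'$, and have arbitrary bounded terminal values $V_h$ and $V'_h$. Define

$$\rho=\|\mu-\mu'\|_1,\quad D=\|Q^0-Q'^0\|_\infty,\quad\omega=\gamma^h\,\mathbb E\|V_h-V'_h\|_\infty,\quad d_t=\|\pi_t-\pi'_t\|_{\mu_t}.$$

Using (4), and then (6), Assumption 1 and Pinsker's inequality,

$$\begin{aligned}\langle\mu_t-\mu'_t,V_t-V'_t\rangle&=\langle\nu_t-\nu'_t,Q^t-Q'^t\rangle-\lambda\,\mathrm{KL}_{\mu_t}(\pi_t\Vert\pi'_t)-\lambda\,\mathrm{KL}_{\mu'_t}(\pi'_t\Vert\pi_t)\\&\le\gamma\,\mathbb E_t\langle\mu_{t+1}-\mu'_{t+1},V_{t+1}-V'_{t+1}\rangle-\lambda d_t^2/2.\end{aligned}$$

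Iterating over $t$ gives

$$\langle\mu-\mu',V_0-V'_0\rangle+\frac\lambda2\sum_{t<h}\gamma^t\,\mathbb Ed_t^2\le2\omega.\tag{7}$$

In particular, $\sum_{t<h}\gamma^t\mathbb Ed_t^2\le2(\rho D+2\omega)/\lambda$.

Stochastic matrices do not increase $\ell_1$ distances, so $\|\nu_t-\nu'_t\|_1\le\rho+\sum_{u\le t}d_u$. Unroll (6), and use Assumption 2, Lemma 2 and the Cauchy–Schwarz inequality to get

$$D\le LH\rho+LH\sum_{t<h}\gamma^t\,\mathbb Ed_t+\omega\le LH\rho+\sqrt{\tfrac M3(\rho D+2\omega)}+\omega.$$

Since $\sqrt{M\rho D/3}\le M\rho/6+D/2$ and $2LH\le M/3$, we conclude that

$$D\le\tfrac{2M}3\rho+2\sqrt{M\omega}+2\omega.\tag{8}$$

With $\omega=0$, inequality (8) shows that the solution of (2) is unique and $(2M/3)$-Lipschitz in $\mu$, and (7) shows that $U_h$ is monotone. The solution is measurable, because it is the limit of $G_h(z,\mu\otimes\mathrm{sm}(Y))$ along the iteration of Lemma 3 with $e=0$. This completes the induction.

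For $h'>h$, compare the trajectory of $Q_h(z,\mu)$ with the first $h$ periods of the trajectory of $Q_{h'}(z,\mu)$. Here $\rho=0$ and $\omega\le\gamma^hV$. Since $M\ge48$ and $V\ge1$, inequality (8) gives $\|Q_h-Q_{h'}\|_\infty\le MV\gamma^{h/2}$. Thus $Q_h$, $U_h$ and $G_h$ converge uniformly, and (1)–(2) pass to the limit. ∎

## C Proof of Theorem 2

The common noise will walk down a tree whose leaf labels encode the label of the root. Equilibrium costs carry this information back up the tree. Over two periods they shrink by a factor of only $\gamma^4$, while the number of queries needed to extract the information grows by a factor of $\sqrt p/2$.

Fix a prime $p$ and an integer $k\ge1$ such that

$$p\ge8H,\qquad\lambda\le p^{-12},\qquad\varepsilon\le p^{-20}\gamma^{8k}.\tag{9}$$

We choose them in Step 4. Let $\mathbb F$ be the field with $p$ elements, $\mathbb F^*=\mathbb F\setminus\{0\}$, $\Sigma=\mathbb F^3$ and $T=2k$. For $\sigma\in\Sigma$, let $f_\sigma(u)=\sigma_1+\sigma_2u+\sigma_3u^2$.

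**Step 1: The Common Noise.** Take the complete tree of depth $k$ in which each internal node has $p(p-1)$ children. Every node $v$ receives a random label $\sigma_v\in\Sigma$. The root label $\sigma_{\rm root}$ is uniform. At each internal node $v$, independently draw uniform slopes $(\alpha_{v,u})_{u\in\mathbb F}$ in $\mathbb F$ and a uniform bijection from the children of $v$ to $\mathbb F\times\mathbb F^*$. The child matched to $(u,x)$ receives the label

$$\big(u,\ x,\ \alpha_{v,u}x+f_{\sigma_v}(u)\big).$$

To learn anything about $\sigma_v$ from the children, one must find two with the same first coordinate. The next lemma, proved in Appendix C.1, shows that this difficulty compounds.

**Lemma 4.** An algorithm that adaptively reads at most $N$ leaf labels identifies $\sigma_{\rm root}$ with probability at most $p^{-3}+N(2/\sqrt p)^k$.

For $t\le T$, the common state is $z_t=(t,v_t)$, where $v_0$ is the root. For $t<T$, let $v_{t+1}=v_t$ if $t$ is even, and let $v_{t+1}$ be a uniform child of $v_t$ if $t$ is odd. From $(T,v)$, where $v$ is a leaf, the chain moves to $(T+1,\sigma_v)$. Afterwards only the clock advances. The moves out of the leaves will be the only part of the game that depends on the labels. A query therefore reveals at most one leaf label.

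For the analysis, define *target sets* for $t\le T$ by

$$C_t=\{\sigma_{v_t}\}\quad(t\text{ even}),\qquad C_t=\{(u,\alpha_{v_t,u},f_{\sigma_{v_t}}(u)):u\in\mathbb F\}\quad(t\text{ odd}).$$

Also define *neighborhoods*, which do not depend on the labels, by

$$\Gamma_t(\sigma)=\{(u,\alpha,f_\sigma(u)):u,\alpha\in\mathbb F\}\quad(t\text{ even}),\qquad\Gamma_t(u,\alpha,y)=\{(u,x,\alpha x+y):x\in\mathbb F^*\}\quad(t\text{ odd}).$$

Their size is $n_t=p^2$ for even $t$ and $n_t=p-1$ for odd $t$. The sets $\Gamma_t(\sigma)$ with $\sigma\in C_t$ are pairwise disjoint.

Let $o_t=p$ for even $t$ and $o_t=1/p$ for odd $t$. For fixed labels and $t<T$,

$$O_t(\sigma):=\mathbb E\big[|\Gamma_t(\sigma)\cap C_{t+1}|\ \big|\ z_t\big]\quad\begin{cases}=o_t&\text{if }\sigma\in C_t,\\ \le2o_t/p&\text{otherwise.}\end{cases}\tag{10}$$

For even $t$, the intersection counts the points where $f_\sigma$ and $f_{\sigma_{v_t}}$ agree. This number is $p$ for the target and at most $2$ otherwise. For odd $t$, distinct lines meet at most once. So among the $p(p-1)$ children of $v_t$, exactly $p-1$ have their label in $\Gamma_t(\sigma)$ if $\sigma\in C_t$, and at most one does otherwise.

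**Step 2: The Congestion Game.** Each $\sigma\in\Sigma$ has two locations, a *market* and a *home*. Let $w_t=1/n_{t-1}\in[p^{-2},1/2]$, with $n_{-1}=p-1$. Agents follow a cycle of three periods. An agent who is in the *decision state* of type $\sigma$ in period $t$ has two actions:

- **Early.** In period $t+1$ she is at market $\sigma$ with probability $w_t$, and at home $\sigma$ otherwise. She rests in period $t+2$.
- **Late.** She waits in period $t+1$. In period $t+2$ she is at a market drawn uniformly from $\Gamma_t(\sigma)$.

In period $t+3$ she enters a decision state of uniformly random type. Actions have no effect in the other states. Agents who decide, wait or rest are at no location.

Initially, mass $1/6$ is spread uniformly over the decision states. Two further cohorts of mass $1/6$ rest until they first decide, with uniform types, in periods 1 and 2. The remaining mass $1/2$ stays in an absorbing state at no location and is used only in Appendix D. This takes $5p^3+3$ states. Under every policy, each decision state has mass $\eta=1/(6p^3)$ in every period.

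The *excess* of a location is its load minus the load it would have in that period under the uniform policy. The latter is a number that does not depend on the labels. Suppose that type $\sigma$ plays Early with probability $1/2+x_t(\sigma)$ in period $t$, and put $x_{-1}=0$. The excesses in period $t+1$ are then

$$\text{home }\sigma:\ \ \eta(1-w_t)x_t(\sigma),\qquad\text{market }\sigma:\ \ \eta w_t\Big(x_t(\sigma)-\sum_{\sigma':\,\sigma\in\Gamma_{t-1}(\sigma')}x_{t-1}(\sigma')\Big).\tag{11}$$

Let $\varphi(x)=\log\frac{1+2x}{1-2x}$. For $0\le t\le T$, define

$$\theta_t=\frac{\gamma^{2(T-t)}}4,\qquad g_t=\begin{cases}p^{-9}\theta_t&t\text{ even},\\p^{-10}\theta_t&t\text{ odd},\end{cases}\qquad m_t=\frac{g_t}{w_t},\qquad b_t=\frac{g_t/H-\lambda\varphi(\theta_t)}{\gamma(1-w_t)}.$$

The numbers $m_t$ and $b_t$ lie in $(0,1)$; for $b_t$, see (13) below. For $0\le t<T$, the costs in period $t+1$ are

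$$\text{at a home: }\ \mathrm{clip}(\text{excess},\,b_t),\qquad\text{at a market: }\ \mathrm{clip}\Big(\text{excess}-\frac{\eta w_t\theta_t}{2H},\,m_t\Big).\tag{12}$$

In the common state $(T+1,\sigma)$, market $\sigma$ costs $m_T$ regardless of its load. All other costs are zero. This is a congestion game, and the following lemma, proved in Appendix C.2, describes one of its equilibria.

**Lemma 5.** For every outcome of the labeling, there is a Nash equilibrium $\pi^*$ in which $\pi_t^*$ is a function of $z_t$, and market $\sigma$ costs $m_t\mathbf 1\{\sigma\in C_t\}$ in period $t+1$ for all $0\le t\le T$.

**Step 3: Recovering the Root Label.** Fix the labels, and let $\pi$ be the policy of an $\varepsilon$-accurate planner. Let $\hat c(\sigma)$ be the cost of market $\sigma$ in period 1 under $\pi$. It can be computed from $\pi_0$ without any query. Since $J(\pi,\pi^*)\le J(\pi^*,\pi^*)$, inequality (3) gives

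$$\begin{aligned}\varepsilon&\ge J(\pi^*,\pi)-J(\pi,\pi)+J(\pi,\pi^*)-J(\pi^*,\pi^*)\\&=\mathbb E\sum_t\gamma^t\langle\nu_t^*-\nu_t,\ r(z_t,\nu_t)-r(z_t,\nu_t^*)\rangle\\&\ge\gamma\,\mathbb E\sum_\sigma\big(\hat c(\sigma)-m_0\mathbf 1\{\sigma=\sigma_{\rm root}\}\big)^2.\end{aligned}$$

Guess that the root label is a maximizer of $\hat c$. If the guess is wrong, the last sum is at least $m_0^2/2$. We have $m_0=(p-1)p^{-9}\gamma^{4k}/4\ge p^{-9}\gamma^{4k}$. By (9), the guess is therefore wrong with probability at most $4\varepsilon/m_0^2\le4/p^2\le1/4$. Averaging over the labels and applying Lemma 4, we find

$$N\ge\tfrac12(\sqrt p/2)^k.$$

**Step 4: Choice of Parameters.** By Bertrand's postulate, there is a prime $p$ with $\bar\lambda^{-1/40}/2\le p\le\bar\lambda^{-1/40}$. Let $k=\lfloor H\log(1/\varepsilon)/32\rfloor$. The hypothesis $\bar\lambda\le(16H)^{-40}$ gives $p\ge8H\ge16$ and $k\ge8$.

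We have $\lambda\le p^{-40}$ and $p^{-20}\ge\sqrt\varepsilon$. Since $\log(1/\gamma)\le2/H$, we also have $\gamma^{8k}\ge\sqrt\varepsilon$. Hence (9) holds, and $|\mathcal S|\le p^{40}\le1/\bar\lambda$. Finally,

$$N\ge p^{k/4}/2\ge p^{k/8},\qquad k\ge\frac{H\log(1/\varepsilon)}{64},\qquad\log p\ge\frac{\log(1/\bar\lambda)}{50}.$$

This proves the theorem. ∎

### C.1 Proof of Lemma 4

Consider an algorithm that reads labels at depth $d+1$. We simulate it exactly by an algorithm that reads only labels at depth $d$, while multiplying the expected number of labels read by at most $2/\sqrt p$. We may assume that no label is requested twice.

When a child of $v$ is requested, draw its pair $(u,x)$ uniformly from the pairs not yet used at $v$.

- If $u$ has not yet appeared at $v$, answer $(u,x,y)$ with $y$ uniform in $\mathbb F$.
- Otherwise we have a *collision*. Read $\sigma_v$ if it has not been read already. Recover $\alpha_{v,u}$ from the first answer at $v$ with this $u$, and answer $(u,x,\alpha_{v,u}x+f_{\sigma_v}(u))$.

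In the first case, $\alpha_{v,u}$ is uniform and independent of all earlier answers, and $x\ne0$. The true third coordinate is therefore uniform, whatever $\sigma_v$ is. Thus the simulation has the correct law given all labels at depths up to $d$.

Let $N_v$ be the number of children of $v$ that are requested. Condition on the history just before the $i$-th such request, and suppose that no collision has occurred at $v$. The request causes one with probability

$$\frac{(i-1)(p-2)}{p(p-1)-(i-1)}\le\frac{i-1}p,$$

which is at most $1/\sqrt p$ when $i\le\sqrt p$. By Markov's inequality,

$$\Pr(\sigma_v\text{ is read})\le\Pr(N_v>\sqrt p)+\frac1{\sqrt p}\sum_{1\le i\le\sqrt p}\Pr(N_v\ge i)\le\frac{2\,\mathbb EN_v}{\sqrt p}.$$

Summing over the nodes $v$ at depth $d$ gives the claimed factor.

After $k$ such reductions, we obtain an algorithm with the same success probability that reads $\sigma_{\rm root}$ with probability at most $N(2/\sqrt p)^k$. The probability that it succeeds without reading $\sigma_{\rm root}$ is at most $1/|\Sigma|=p^{-3}$. ∎

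### C.2 Proof of Lemma 5

**Preliminary bounds.** We have $0\le\varphi(x)\le5x$ on $[0,1/4]$. By (9), $\lambda\varphi(\theta_t)\le5p^{-2}g_t\le g_t/(2H)$. Consequently,

$$\frac{2g_t}p\le\frac{g_t}{2H}\le\gamma(1-w_t)b_t\le\frac{g_t}H,\qquad0<b_t\le2g_t.\tag{13}$$

Let $y_t=b_t/(\eta(1-w_t))$, which is the value of $x_t(\sigma)$ at which the home cost reaches its cap. Then $y_t\le24p^3g_t\le24p^{-6}\theta_t$, so

$$p^3y_t\le\theta_t/(4H).\tag{14}$$

The definition of $g_t$ also gives $\gamma^2g_{t+1}o_t=g_t$ for $t<T$.

**The policy.** For $t<T$ and $\sigma\in C_t$, set $x_t(\sigma)=\theta_t$. For $\sigma\notin C_t$, let $x_t(\sigma)$ be the solution in $[0,y_t]$ of

$$\lambda\varphi(x)+\gamma\eta(1-w_t)^2x=g_tO_t(\sigma)/o_t.\tag{15}$$

This solution exists. The right side lies in $[0,2g_t/p]$ by (10). The left side is continuous and increasing, vanishes at $0$, and is at least $2g_t/p$ at $y_t$ by (13).

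Decisions made in periods $t\ge T$ affect only costs that do not depend on loads. There we let $\pi^*$ be any best response that depends only on $z_t$. Outside the decision states, $\pi^*$ is uniform.

**The costs it induces.** Fix $t<T$ and consider period $t+1$. By (11) and $\theta_t\ge y_t$, home $\sigma$ costs $b_t$ if $\sigma\in C_t$, and $\eta(1-w_t)x_t(\sigma)$ otherwise.

All $x_{t-1}(\sigma')$ are nonnegative. A market $\sigma\notin C_t$ thus has excess at most $\eta w_ty_t$, and by (12) and (14) it costs zero.

For a market $\sigma\in C_t$, the sum in (11) contains at most one target type, because the neighborhoods of target types are disjoint. By (14), this sum is at most $\gamma^2\theta_t+\theta_t/(4H)$. Since $1-\gamma^2\ge3/(2H)$, the first argument of clip in (12) is at least

$$\eta w_t\theta_t\Big(\frac3{2H}-\frac1{4H}-\frac1{2H}\Big)\ge p^{-4}w_t\theta_t\ge\frac{p^{-9}\theta_t}{w_t}\ge m_t.$$

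Here we used $H\le p/8$ and $w_t\ge p^{-2}$. This market therefore costs $m_t$. For $t=T$, the stated market costs hold by definition.

**Optimality.** An agent's decision affects her costs only in the next two periods, after which her type is drawn afresh. Her objective against $\pi^*$ therefore splits into one concave problem per decision, plus an entropy term from the other states, which the uniform rule maximizes. Playing Early with probability $1/2+x$ solves the concave problem if

$$\lambda\varphi(x)=\mathrm{Late}-\mathrm{Early},\tag{16}$$

where Early and Late denote the expected discounted costs of the two actions given $\mathcal F_t$. For $\lambda=0$, condition (16) says that she is indifferent.

For $t<T$, we have $m_{t+1}=n_tg_{t+1}$, and hence

$$\mathrm{Late}=\gamma^2m_{t+1}O_t(\sigma)/n_t=g_tO_t(\sigma)/o_t.$$

If $\sigma\in C_t$, then $\mathrm{Late}=g_t$ and

$$\mathrm{Early}=\gamma w_tm_t+\gamma(1-w_t)b_t=\gamma g_t+g_t/H-\lambda\varphi(\theta_t)=g_t-\lambda\varphi(\theta_t),$$

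so (16) holds. If $\sigma\notin C_t$, then $\mathrm{Early}=\gamma\eta(1-w_t)^2x_t(\sigma)$, and (16) is exactly (15). Thus $\pi^*$ is a best response to itself. ∎

## D Proof of Theorem 3

Let $\lambda=0$. We use the unused half of the population to reproduce the clipping in (12).

Each cost in (12) has the form $\mathrm{clip}(\ell-\ell^\circ,b)$, where $\ell$ is the load of the original agents. The numbers $\ell^\circ$ and $b$ depend only on the location and the period. Under $\pi^*$, the value $u=\ell-\ell^\circ$ in period $t+1$ is a function of $z_t$. By (11), (14) and the disjointness of the target neighborhoods, $|u|\le\eta/4\le d$, where $d=1/(8p^3)$.

Split the unused mass into two groups of mass $d$ for each of the $2p^3$ locations. In each period, a member of a group chooses whether to spend the next period at that location or at an outside location of her group. All members start outside. In periods $1,\dots,T$, the outside location costs $0$ for the first group and $b$ for the second. In other periods it costs $0$. Replace each cost in (12) by the affine function

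$$\text{total load}-\ell^\circ-d,$$

which takes values in $[-1,1]$. All costs are now affine. The game has at most $14p^3\le1/\varepsilon$ states, and still only $K$ depends on the labels.

Let the original agents follow $\pi^*$. Let mass $\max\{-u,0\}$ of the first group and mass $d-\max\{u-b,0\}$ of the second group enter the location. Both amounts lie in $[0,d]$. The location then costs

$$u+\max\{-u,0\}-\max\{u-b,0\}=\mathrm{clip}(u,b),$$

as it did before, so the original agents still play a best response.

This cost lies in $[0,b]$. Members of the first group enter only when it equals $0$, and members of the second group stay out only when it equals $b$. Both groups therefore play best responses too. After period $T$ the costs do not depend on loads, and we let the groups play any best response.

Hence Lemma 5 holds for the affine game, and Steps 3 and 4 of Appendix C apply without change. ∎
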